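# The Optimal Number of Calibrations for Multiobjective Jensen–Shannon Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrated barycenter methods fit a model to many targets using a compressed predictor and exact derivatives of the true objective. Tang, Li and Zhang (2026) bound the number of true evaluations by $O(\varepsilon^{-2})$ at each calibration order $p$ that they consider. We determine the optimal dimension-free number for the Jensen–Shannon divergence.

The model is known, and its log-density derivatives through order $p+1$ satisfy moment bounds. The targets are accessible only through a fixed number of continuous pointwise aggregates and exact order-$p$ derivative queries. Finding an $\varepsilon$-stationary point whose value is at most $\varepsilon$ above the initial value then takes
$$\Theta\big(\varepsilon^{-(2p+2)/(2p+1)}\big)$$
queries. The exponents $4/3$, $6/5$, $8/7$ for $p=1,2,3$ are below the optimal black-box exponents $2$, $3/2$, $4/3$. The upper bound comes from updating the predictor after each rejected step. The lower bound holds for randomized methods, and for deterministic methods it persists under any finite amount of extra smoothness. Storing $k$ aggregates multiplies the count by $e^{-\Theta(\sqrt k)}$ and leaves the exponent unchanged.

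## 1 Introduction

Given targets $P_1,\dots,P_m$, a preference $\lambda$ in the simplex, and a model $\{Q_\theta:\theta\in\mathbb R^d\}$, consider
$$F(\theta)=\sum_{i=1}^m\lambda_iD_f(P_i\|Q_\theta).\tag{1.1}$$
Each evaluation of $F$ visits all targets. The method CAL-$\alpha$-MODM of Tang, Li and Zhang (2026) builds a predictor from one $\alpha$-barycenter, corrects it to match $F$ through order $p$, and takes trust-region steps. Their Theorem 6.2 gives $O(\varepsilon^{-2})$ true evaluations. We ask how small this count can be for any method with the same information, or with several barycenters.

The starting point is that a Jensen–Shannon (JS) objective is an unknown bounded linear functional of a known Hilbert-space feature of $Q_\theta$. A failed prediction therefore identifies a direction in which the predictor is wrong.

Suppose that we correct this direction and keep the radius $\Delta$ fixed. There are then $O(1/(\varepsilon\Delta))$ accepted steps and $O(\Delta^{2p}/\varepsilon^2)$ rejected steps. Balancing the two gives the exponent
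$$\gamma_p=\frac{2p+2}{2p+1}.$$
Most of the paper is devoted to showing that this exponent cannot be improved.

**Contributions.** All results use the regularity condition and access model of Section 2.

1. **Calibration below the black-box rate.** A deterministic method uses $O(\varepsilon^{-\gamma_p})$ true evaluations. Its subproblems require only gradient descent.
2. **Two matching lower bounds.** Randomized methods need $\Omega(\varepsilon^{-\gamma_p})$ calls on $p$-regular models, even if a call returns all derivatives. Deterministic order-$p$ methods need that many on $r$-regular models for every $r\ge p$. Both constructions have dimension polynomial in $1/\varepsilon$.
3. **The limit of aggregation.** With $k$ aggregates, the upper and lower bounds carry a factor $e^{-\Theta(\sqrt k)}$. Under bounded likelihood ratios, every analytic generator either aggregates exactly for some finite $k$ or has exponent $\gamma_p$ for every $k$.

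*Table 1: Exponent of $1/\varepsilon$ in the number of true evaluations.*

| Setting | $p=1$ | $p=2$ | $p=3$ |
|---|---|---|---|
| Guarantee for CAL-$\alpha$-MODM | $2$ | $2$ | $2$ |
| Optimal for a black box with Lipschitz $p$th derivative | $2$ | $3/2$ | $4/3$ |
| Optimal for JS with a known model (Theorem 6.1) | $4/3$ | $6/5$ | $8/7$ |

**Organization.** Sections 2–3 give the setting and earlier work. Sections 4–5 construct the predictor and the algorithm. Section 6 contains the main theorem, and Section 7 treats other generators. The appendices hold the remaining proofs.

## 2 Problem formulation

All distributions have positive densities with respect to a $\sigma$-finite measure $\mu$. Write $\phi(u,q)=qf(u/q)$, so that $D_f(P_i\|Q)=\int\phi(p_i,q)\,d\mu$. Except in Section 7, we use the unhalved JS divergence,
$$\phi(u,q)=u\log\frac{2u}{u+q}+q\log\frac{2q}{u+q}.$$
Thus $0\le F\le2\log2$. The symbol $\partial_h$ denotes differentiation along a Euclidean unit vector $h$.

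**Definition 2.1 (Regular model).** A model is *$r$-regular* if $\log q_\theta(x)$ is $C^{r+1}$ in $\theta$ for every $x$, and
$$\int q_\theta\,|\partial_h^j\log q_\theta|^{2r+2}\,d\mu\le1\qquad\text{for all }\theta,\ h,\text{ and }1\le j\le r+1.$$

By Jensen's inequality, an $r$-regular model is $p$-regular for $p\le r$. For example, $\mathcal N(c\theta,I)$ is $r$-regular for a constant $c>0$ independent of $d$. The targets are arbitrary.

**Definition 2.2 (Method with $k$ aggregates).** For each $m$ and $\lambda$, the method fixes a continuous map $\mathcal S:(0,\infty)^m\to\mathbb R^k$. This map may depend on $\varepsilon$, but not on the model. The method receives $\mu$, $\lambda$, the model, and the function
$$x\mapsto\mathcal S(p_1(x),\dots,p_m(x)).$$
Its only further access to the targets is by *calibrations*. A calibration at $\theta$ returns the exact jet $(F(\theta),\nabla F(\theta),\dots,\nabla^pF(\theta))$. All other computation is free.

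Power means and geometric means are aggregates, and their normalizers can be computed from the stored functions. CAL-$\alpha$-MODM is therefore a method with $k=1$, with its acceptance tests counted as calibrations.

An *$\varepsilon$-solution* is a point satisfying
$$\|\nabla F(\theta)\|\le\varepsilon,\qquad F(\theta)\le F(0)+\varepsilon.\tag{2.1}$$
Every descent method started at $0$ meets the second condition. It excludes distant plateaus on which the model fits worse than it did initially.

Let $N^{\rm det}_{p,r}(k,\varepsilon)$ be the smallest calibration budget with which a deterministic method finds an $\varepsilon$-solution of every $r$-regular instance, for all $m$ and $d$. Define $N^{\rm rand}_{p,r}(k,\varepsilon)$ in the same way for randomized methods with success probability at least $1/2$.

## 3 Related work

**Black-box complexity.** For functions with Lipschitz $p$th derivative, regularized Taylor methods use $O(\varepsilon^{-(p+1)/p})$ order-$p$ queries (Birgin et al., 2017). This is optimal (Carmon et al., 2020). Extra smoothness lowers the first-order exponent to $7/4$ and then to $5/3$ (Carmon et al., 2017). Zhou (2026) proves matching deterministic lower bounds, and Zhang et al. (2026) extend the $5/3$ bound to randomized methods. These lower bounds give the method no model of the objective, so they do not apply to Definition 2.2.

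**Learning a surrogate.** Trust-region model management goes back to Alexandrov et al. (1998). March and Willcox (2012) interpolate the error of a low-fidelity model, and Ullmann et al. (2025) prove convergence with Hermite kernel surrogates. For objectives in a reproducing kernel Hilbert space, Wu et al. (2023) obtain $O(d\varepsilon^{-2})$ value queries.

Our update is a least-change projection in the tradition of Broyden (1965), analyzed by the standard mistake-bound argument. The closest complexity result that we know is that of Jiang, Mokhtari and Patitucci (2024). They learn a Hessian online and use $O(d^{1/4}\varepsilon^{-13/8})$ gradients. In our setting the learned vector stays fixed as the iterate moves, and its norm is bounded independently of $d$.

**Embeddings and aggregation.** The Hilbert embedding of JS is due to Fuglede and Topsøe (2004). We use its explicit form from Vedaldi and Zisserman (2012), which Abdullah et al. (2015) apply to sketching. Our use of the Borsuk–Ulam theorem against continuous encodings follows DeVore, Howard and Micchelli (1989). The geometric nodes in Appendix A follow Newman (1964).

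**Lower-bound constructions.** We build on resisting oracles (Nemirovski and Yudin, 1983), hidden random paths (Aldous, 1983), and the chain functions of Carmon et al. (2020). There is an additional requirement here. All hard objectives must come from one known feature map with dimension-free bounds, and from targets with identical aggregates.

## 4 Hilbert-space predictors

### 4.1 Linear representation

Put $\rho(\omega)=\operatorname{sech}(\pi\omega)/(1+4\omega^2)$. In natural logarithms, the representation of Vedaldi and Zisserman (2012) reads
$$\phi(u,q)=\int_{\mathbb R}\big|u^{1/2+\mathrm i\omega}-q^{1/2+\mathrm i\omega}\big|^2\rho(\omega)\,d\omega,\qquad\int_{\mathbb R}\rho=\log2.$$
Let $\mathcal H$ be the complex space $L^2(\mu\otimes\rho\,d\omega)$, equipped with the real part of its inner product. Define
$$\Phi(\theta)=q_\theta(x)^{1/2+\mathrm i\omega},\qquad H=\sum_i\lambda_ip_i(x)^{1/2+\mathrm i\omega},\qquad w=-2H.$$
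Expanding the square gives
$$F(\theta)=c_0+\langle w,\Phi(\theta)\rangle,\tag{4.1}$$
with $c_0=2\log2$ and $\|w\|\le2$.

**Lemma 4.1 (Feature regularity).** For a $p$-regular model, $\Phi$ is $C^p$, and there is $B=B(p)$ such that
$$\|D^j\Phi\|_{\rm op}\le B\quad(0\le j\le p),\qquad D^p\Phi\text{ is }B\text{-Lipschitz}.\tag{4.2}$$

*Proof.* Let $z=1/2+\mathrm i\omega$ and $j\le p+1$. Pointwise, $\partial_h^jq_\theta^z$ is a sum of boundedly many terms
$$q_\theta^z\,z^l\prod_{a=1}^l\partial_h^{j_a}\log q_\theta,\qquad l\le j.$$
By Hölder's inequality, each term has $L^2(\mu)$ norm at most $|z|^l$. All moments of $\rho$ are finite, so these pointwise derivatives are uniformly bounded in $\mathcal H$. Polarization bounds the mixed derivatives. The pointwise Taylor formula with integral remainder, together with Minkowski's inequality, gives differentiability in $\mathcal H$ and (4.2). ∎

Let $\Psi_\theta(s)$ be $\Phi(\theta+s)$ minus its order-$p$ Taylor polynomial at $\theta$. By (4.2),
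$$\|\Psi_\theta(s)\|\le B\|s\|^{p+1},\qquad\|D\Psi_\theta(s)\|_{\rm op}\le B\|s\|^p.\tag{4.3}$$

### 4.2 Initialization from aggregates

For fixed $\omega$, the function $H$ is the power sum $\sum_i\lambda_ip_i^{(1-\alpha)/2}$ that defines an $\alpha$-barycenter, evaluated at $\alpha=-2\mathrm i\omega$. A few such sums approximate $w$ well.

**Lemma 4.2 (Initial predictor).** For $n\ge1$, there are $16n^2+1$ aggregates that determine a vector $w_0$ with $\|w-w_0\|\le3\cdot2^{-n}$. For $n=0$, the same bound holds with $w_0=0$ and no aggregates.

*Proof.* Let $\bar p=\sum_i\lambda_ip_i$ and $M_x(z)=\sum_i\lambda_i(p_i(x)/\bar p(x))^z$. Jensen's inequality gives $|M_x|\le1$ on the strip $0\le\operatorname{Re}z\le1$. Cauchy's estimate then gives $|M_x^{(n)}|\le2^nn!$ on its central line.

Divide $[-n,n]$ into $8n$ intervals of length $1/4$, and choose $n$ nodes in each. Store $\bar p$ and the real and imaginary parts of $H$ at the nodes. These values determine the piecewise polynomial interpolant $\widehat M_x(\omega)$ of $M_x(1/2+\mathrm i\omega)$. Its error is at most $2^n4^{-n}=2^{-n}$.

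Extend $\widehat M_x$ by zero and set $w_0=-2\bar p^{1/2+\mathrm i\omega}\widehat M_x$. Since $\rho(\omega)\le2e^{-\pi|\omega|}$,
$$\|w-w_0\|^2\le4\Big(4^{-n}\log2+\frac4\pi e^{-\pi n}\Big)\le9\cdot4^{-n}.\qquad∎$$

## 5 Calibration with predictor updates

Given an estimate $\widehat w$ and the jet of $F$ at $\theta$, define
$$\mathsf m(s)=\sum_{j=0}^p\frac1{j!}\nabla^jF(\theta)[s]^j+\langle\widehat w,\Psi_\theta(s)\rangle.\tag{5.1}$$
This is the calibrated model of Tang, Li and Zhang with predictor $\langle\widehat w,\Phi\rangle$. Its error is
$$F(\theta+s)-\mathsf m(s)=\langle w-\widehat w,\Psi_\theta(s)\rangle.\tag{5.2}$$

> **Algorithm 1**
>
> 1. Fix $\Delta\in(0,1]$. Set $\theta=0$ and $\widehat w=w_0$, and calibrate at $0$.
> 2. Find $s$ with $\|s\|\le\Delta$ and $\mathsf m(s)\le\mathsf m(0)$ such that either $\|\nabla\mathsf m(s)\|\le\varepsilon/2$ or $\mathsf m(0)-\mathsf m(s)\ge\varepsilon\Delta/8$.
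> 3. Calibrate at $\theta+s$. Put $e_0=F(\theta+s)-\mathsf m(s)$ and $e_1=\nabla F(\theta+s)-\nabla\mathsf m(s)$.
> 4. If $|e_0|>\varepsilon\Delta/16$, set $(a,e)=(\Psi_\theta(s),e_0)$. Otherwise, if $\|e_1\|>\varepsilon/2$, set $(a,e)=(D\Psi_\theta(s)[e_1/\|e_1\|],\|e_1\|)$. In either case reject the step, replace $\widehat w$ by $\widehat w+ea/\|a\|^2$, and go to step 2.
> 5. If $\|\nabla\mathsf m(s)\|\le\varepsilon/2$, return $\theta+s$. Otherwise replace $\theta$ by $\theta+s$ and go to step 2.

**Theorem 5.1 (Calibration count).** Suppose (4.1)–(4.2) hold in a real Hilbert space, with $\|w-w_0\|\le\delta$ and $F(0)-\inf F\le G$. Algorithm 1 returns an $\varepsilon$-solution after at most
$$2+\frac{16G}{\varepsilon\Delta}+\frac{256B^2\delta^2\Delta^{2p}}{\varepsilon^2}\tag{5.3}$$
calibrations.

*Proof.* At a rejection, (5.2) gives $e=\langle w-\widehat w,a\rangle$, so $a\ne0$. The update lowers $\|w-\widehat w\|^2$ by exactly $e^2/\|a\|^2$. By (4.3), this is at least $\varepsilon^2/(16B\Delta^p)^2$. The last term of (5.3) therefore bounds the number of rejections.

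Each accepted step lowers $F$ by at least $\varepsilon\Delta/16$, which gives the middle term. The first and last calibrations contribute two more. At termination, $\|\nabla F(\theta+s)\|\le\varepsilon$ and $F(\theta+s)\le F(\theta)+\varepsilon/16\le F(0)+\varepsilon$. ∎

**Inner solves.** Since $\|\widehat w\|\le\|w\|+\delta$, the gradient of $\mathsf m$ has a dimension-free Lipschitz constant $L$ on the unit ball. Take normalized gradient steps of length $\ell=\min\{\Delta/2,\varepsilon/(2L)\}$. While $\|\nabla\mathsf m\|>\varepsilon/2$, each step lowers $\mathsf m$ by at least $\varepsilon\ell/4$. Hence $\lceil\Delta/(2\ell)\rceil$ steps complete step 2 without leaving the ball of radius $\Delta$.

**Representation of the updates.** The corrections can be evaluated from derivatives of
$$\langle\Phi(\theta'),\Phi(\theta)\rangle=\log2-\tfrac12D_f(Q_{\theta'}\|Q_\theta).$$
Previously visited models thus serve as additional pseudo-targets with signed weights.

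## 6 Optimal calibration complexity

### 6.1 Matching bounds

**Theorem 6.1 (Main result).** Fix integers $r\ge p\ge1$. There is $C=C(p,r)$ such that the following hold for the JS divergence, all $k\ge0$, and all $0<\varepsilon\le1$.

(a) $N^{\rm rand}_{p,r}(k,\varepsilon)\le N^{\rm det}_{p,r}(k,\varepsilon)\le Ce^{-\sqrt k/C}\varepsilon^{-\gamma_p}$.

(b) $N^{\rm det}_{p,r}(k,\varepsilon)\ge\big\lfloor e^{-C\sqrt{k+1}}\varepsilon^{-\gamma_p}\big\rfloor$.

(c) $N^{\rm rand}_{p,p}(k,\varepsilon)\ge\big\lfloor e^{-C\sqrt{k+1}}\varepsilon^{-\gamma_p}\big\rfloor$. This holds on $C^\infty$ objectives even if each call returns all derivatives.

The hard instances have $k+1$ equally weighted targets. Their parameter dimension is $O(\varepsilon^{-2\gamma_p})$ in (b) and $O(\varepsilon^{-3\gamma_p})$ in (c).

The lower bounds have three ingredients. We find two vectors of density values with the same aggregate. We use them to encode an arbitrary hidden linear functional in the targets. We then construct feature maps for which such functionals are hard to optimize.

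### 6.2 Targets with identical aggregates

Fix $m=k+1$, equal weights, and an aggregation map $\mathcal S$. For $u^\pm\in(0,1/2]^m$, put
$$R(q)=\frac1m\sum_i\big[\phi(u_i^+,q)-\phi(u_i^-,q)\big].$$
Call $u^\pm$ a *$(q_*,\sigma)$-ambiguous pair*, where $0<q_*\le1/4$ and $0<\sigma\le1$, if
$$\mathcal S(u^+)=\mathcal S(u^-)\qquad\text{and}\qquad R'(q)\ge\sigma\ \text{ whenever }|\log(q/q_*)|\le\sigma.$$

**Lemma 6.2 (Ambiguity).** For JS, every continuous $\mathcal S$ has an ambiguous pair with $q_*,\sigma\ge e^{-C\sqrt m}$, where $C$ is an absolute constant.

Appendix A contains the proof. The next lemma holds for any smooth generator.

**Lemma 6.3 (Exact realization).** Suppose that a $(q_*,\sigma)$-ambiguous pair exists. Let $Y:\mathbb R^d\to\mathbb R^D$ be smooth, with
$$\|Y\|\le\tfrac12,\qquad\|\partial_h^jY\|\le B'\quad(1\le j\le r+1).\tag{6.1}$$
Then there are an $r$-regular model and a smooth function $\Lambda$ on $[-\frac12,\frac12]$, with $\Lambda'\ge c(r,B')\,q_*\sigma^2$ and $c(r,B')>0$, such that the following holds. For each unit $v\in\mathbb R^D$, there are targets whose aggregate does not depend on $v$ and whose objective is
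$$F(\theta)=\Lambda(\langle v,Y(\theta)\rangle).$$

*Proof.* The map $\Gamma=(Y,\sqrt{1-\|Y\|^2})$ takes values in the unit sphere. Its derivatives through order $r+1$ are bounded in terms of $r$ and $B'$.

Let $\mu$ be the standard Gaussian measure on $\mathbb R^{D+1}$ together with one extra atom of mass one. For $\beta=c'\sigma$ with $0<c'\le1$, set
$$q_\theta(\xi)=q_*\exp\big(\beta\tanh\langle\xi,\Gamma(\theta)\rangle\big),\qquad p_i(\xi)=\begin{cases}u_i^+,&\langle\xi,(v,0)\rangle\ge0,\\u_i^-,&\text{otherwise}.\end{cases}$$
These densities are at most $e/4<1$. Place the remaining mass of each distribution on the atom. By rotation invariance, the atom masses depend on neither $\theta$ nor $v$. Since $\mathcal S(u^+)=\mathcal S(u^-)$, the aggregate is independent of $v$.

Off the atom, $\partial_h^j\log q_\theta$ is $\beta$ times a polynomial in the Gaussian variables $\langle\xi,\partial_h^l\Gamma\rangle$, with bounded coefficients. On the atom it is zero. Hence the model is $r$-regular when $c'=c'(r,B')$ is small.

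Put $J(y)=\frac12R(q_*e^{\beta\tanh y})$ and $t=\langle v,Y(\theta)\rangle$. Split the integrand of $F$ into the average and the half-difference of its values at $u^+$ and $u^-$. The average integrates to a constant because $\|\Gamma\|=1$. Thus, for independent standard Gaussians $Z_1,Z_2$,
$$F(\theta)=\text{const}+\mathbb E\Big[\operatorname{sgn}(Z_1)\,J\big(tZ_1+\sqrt{1-t^2}\,Z_2\big)\Big]=:\Lambda(t).$$
Differentiate in $t$ and integrate by parts in $Z_1$ and $Z_2$, as in Price (1958). The terms containing $J''$ cancel, and the jump of the sign function leaves
$$\Lambda'(t)=\sqrt{2/\pi}\;\mathbb E\,J'\big(\sqrt{1-t^2}\,Z_2\big).$$
The bound on $\Lambda'$ follows from $J'(y)\ge(2e)^{-1}\sigma q_*\beta\operatorname{sech}^2y$. ∎

The identity in this lemma must be exact, because an exact oracle could reveal $v$ through an arbitrarily small error term.

### 6.3 Hard feature maps

Write $g_v=\langle v,Y\rangle$. A method that knows $Y$ and queries $g_v$ is asked for a point satisfying
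$$g_v(\theta)\le g_v(0)+c,\qquad\|\nabla g_v(\theta)\|\le cT^{-1/\gamma_p}.\tag{6.2}$$
In the next two statements, the positive constants $c$, $B'$ and $T_0$ depend only on $p$ and $r$, and $T\ge T_0$ is an integer.

**Proposition 6.4 (Polynomial chain).** Let $r\ge p$. There is a smooth $Y$ satisfying (6.1), with $d=O(T^2)$, such that every deterministic method making at most $cT$ order-$p$ queries fails (6.2) for some unit $v$.

**Proposition 6.5 (Hidden path).** Let $r=p$. There are a smooth $Y$ satisfying (6.1), with $d=O(T^3)$, and a random unit vector $v$ such that every randomized method making at most $cT$ queries fails (6.2) with probability at least $3/4$. Each query may return all derivatives.

The proofs are in Appendices B and C.

### 6.4 Proof of Theorem 6.1

For (a), apply Lemma 4.2 with the largest admissible $n$. This gives $\delta=3\cdot2^{-n}$ with $n\ge\sqrt k/4-2$.

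Suppose first that $\varepsilon\ge2B\delta$. Run gradient descent from $0$ on the bounded predictor $\langle w_0,\Phi\rangle$ until its gradient has norm at most $\varepsilon/2$. Up to the constant $c_0$, the value and gradient errors of this predictor are at most $B\delta$. The endpoint therefore satisfies (2.1), and no calibration is used.

Otherwise take $\Delta=(\varepsilon/(2B\delta))^{1/(2p+1)}$ in Theorem 5.1. Since $\delta\le3$ and $\varepsilon\le\min\{1,2B\delta\}$, every term of (5.3) is $O(\delta^{1/(2p+1)}\varepsilon^{-\gamma_p})$. This proves (a).

For (b) and (c), fix a method and its map $\mathcal S$. Lemmas 6.2 and 6.3 realize either hard family with $\Lambda'\ge\ell_0:=e^{-C_1\sqrt{k+1}}$, uniformly in $T$. Neither the model nor the aggregate depends on $v$, and the jet of $F$ can be computed from the jet of $g_v$. The method can therefore be simulated with the same number of queries to $g_v$.

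Set $T=\lfloor(c\ell_0/\varepsilon)^{\gamma_p}\rfloor$. If $T\ge T_0$, then $\varepsilon/\ell_0\le cT^{-1/\gamma_p}\le c$, so every $\varepsilon$-solution satisfies (6.2). By Proposition 6.4 or 6.5, more than $cT$ calls are needed. If $T<T_0$, the claimed lower bound is zero once $C$ is large enough. ∎

## 7 Extension to analytic generators

Fix $L>0$ and a convex generator $f$ that is real analytic on $(0,\infty)$. In this section, instances must also satisfy $|\log(p_i(x)/q_\theta(x))|\le L$ for all $i$, $x$ and $\theta$. An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients.

**Theorem 7.1 (Dichotomy).** Fix $r\ge p\ge1$, and restrict to the instances just described.

(i) If $t\mapsto f(e^t)$ is an exponential polynomial, then $N^{\rm det}_{p,r}(k,\varepsilon)=0$ for some finite $k$ and all $\varepsilon$.

(ii) Otherwise, for every fixed $k$, both $N^{\rm det}_{p,r}(k,\varepsilon)$ and $N^{\rm rand}_{p,p}(k,\varepsilon)$ are $\Theta(\varepsilon^{-\gamma_p})$ as $\varepsilon\to0$. The constants may depend on $f,L,k,p,r$.

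*Proof.* Multiply $e^{-t/2}f(e^t)$ by a smooth compactly supported function equal to one on $[-L,L]$. Fourier inversion gives a Schwartz function $K$ with
$$\phi(u,q)=\int K(\omega)\,u^{1/2+\mathrm i\omega}\,q^{1/2-\mathrm i\omega}\,d\omega\qquad(|\log(u/q)|\le L).$$
Thus (4.1) and Lemma 4.1 hold with $\rho=|K|$, $w=(K/|K|)H$ and $c_0=0$. Theorem 5.1, with $w_0=0$ and $\Delta=\varepsilon^{1/(2p+1)}$, gives the upper bound in (ii).

In case (i), the translates of $f(e^t)$ span a finite-dimensional space. Hence $f(e^{s-t})=\sum_{j\le k}a_j(s)b_j(t)$ with continuous $a_j$; this is the classical Levi-Civita functional equation. The aggregates $\sum_i\lambda_ia_j(\log p_i)$ determine $F$, so gradient descent needs no calibration.

For the lower bound in (ii), put $m=k+1$ and $\Xi(t)=f(e^t)-e^tf'(e^t)$. Then $\partial_q\phi(u,q)=\Xi(\log(u/q))$. The functions $\Xi',\dots,\Xi^{(m)}$ are linearly independent on every interval, since otherwise analyticity would put us in case (i). So there is $s^0\in\mathbb R^m$, arbitrarily near $0$, with $\det[\Xi^{(j)}(s_i^0)]_{i,j=1}^m\ne0$. The map
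$$s\mapsto\Big(\sum_i\Xi^{(j-1)}(s_i)\Big)_{j=1}^m$$
is then injective on a small closed ball around $s^0$.

For antipodal points $s^\pm$ on the boundary of this ball, set $u_i^\pm=e^{s_i^\pm}/8$. By injectivity, the function $t\mapsto R'(e^t/8)$ has a nonzero jet of order $m-1$ at $0$. By compactness of the sphere, its maximum modulus on a fixed small interval around $0$ has a positive lower bound over all antipodal pairs. Its derivative is uniformly bounded there.

The Borsuk–Ulam theorem supplies an antipodal pair with $\mathcal S(u^+)=\mathcal S(u^-)$. After exchanging $u^+$ and $u^-$ if needed, this pair is ambiguous, with $q_*$ near $1/8$ and $\sigma$ independent of $\mathcal S$. If the ball, the interval and $\sigma$ are small enough, all log-likelihood ratios in Lemma 6.3 lie in $[-L,L]$. The argument of Section 6.4 now applies. ∎

The generators KLChi and KL4 used by Tang, Li and Zhang fall under (i), and JS falls under (ii). Because $L$ is arbitrary, a fixed bound on the distance between targets and model does not improve the exponent. The reverse orientation follows by replacing $f(u)$ with $uf(1/u)$.

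## 8 Discussion and conclusion

For JS with a known regular model, the guarantee $O(\varepsilon^{-2})$ improves to $O(\varepsilon^{-\gamma_p})$, and no fixed number of barycenters gives a smaller exponent. The calibration order thus determines the optimal global rate. For deterministic methods, extra smoothness of the model cannot substitute for a higher calibration order.

**Computational scope.** We count true evaluations. The predictor gains a term at each rejection, so no running-time improvement is claimed. The lower bounds use specially constructed models whose dimension grows as $\varepsilon\to0$. They do not cover methods that reread individual target densities, or whose aggregation map depends on the sample point or the model.

**Remaining cases.** For randomized methods with $r>p$, Theorem 6.1 only places the exponent between $\gamma_r$ and $\gamma_p$. We also do not know whether the lower bounds persist when the moment conditions of Definition 2.1 are replaced by pointwise bounds.

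## Appendix A. Proof of Lemma 6.2

Put $a_i=\frac14e^{-i/\sqrt m}$ and $\nu=1/(100m^2)$. The Borsuk–Ulam theorem states that a continuous map $S^k\to\mathbb R^k$ takes equal values at some antipodal pair. Hence there is a unit $s\in\mathbb R^m$ for which the vectors $u_i^\pm=a_i(1\pm\nu s_i)$ have the same aggregate.

Write $b_i=u_i^-$. Then $a_i/2\le b_i\le\min\{2a_i,1/4\}$ and $|\log(b_i/b_j)|\ge|i-j|/(2\sqrt m)$. Since $\int_0^\infty\log\coth x\,dx=\pi^2/8$,
$$\prod_{i\ne j}\frac{b_i+b_j}{|b_i-b_j|}\le\prod_{l\ge1}\coth^2\frac l{4\sqrt m}\le K:=e^{\pi^2\sqrt m}.\tag{A.1}$$

Define
$$P(q)=\prod_i(q+u_i^+)-\prod_i(q+b_i),\qquad E(q)=\frac{P(q)}{\prod_i(q+b_i)}.$$
Then $\deg P<m$. From $\partial_q\phi(u,q)=\log(2q/(u+q))$ we obtain $R'=-\frac1m\log(1+E)$.

Choose $j$ with $|s_j|\ge m^{-1/2}$. For $i\ne j$ we have $|b_i-b_j|\ge a_i/(8\sqrt m)$, and therefore $|u_i^+-b_j|\ge(1-16\nu\sqrt m)|b_i-b_j|$. It follows that
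$$|P(-b_j)|=\prod_i|u_i^+-b_j|\ge\nu a_jm^{-1/2}\prod_{i\ne j}|b_i-b_j|.$$
On the other hand, Lagrange interpolation at $b_1,\dots,b_m$ and two uses of (A.1) give
$$|P(-b_j)|\le\sum_l|E(b_l)|\,2b_lK\,\frac{2b_j}{b_j+b_l}\prod_{i\ne j}(b_i+b_j)\le4mb_jK^2\max_l|E(b_l)|\prod_{i\ne j}|b_i-b_j|.$$

So some $q_*=b_l$ satisfies $|E(q_*)|\ge\nu/(8m^{3/2}K^2)$, and $q_*\ge e^{-\sqrt m}/8$. After exchanging $u^+$ and $u^-$ if needed, $R'(q_*)\ge2\sigma$ with $\sigma=e^{-C\sqrt m}$. Finally $|R''(q)|\le1/q$, so $R'(q)\ge\sigma$ whenever $|\log(q/q_*)|\le\sigma$. ∎

## Appendix B. Proof of Proposition 6.4

In this appendix and the next, $\tau=T^{1/(2p+2)}$, so that
$$\tau^{p+1}=\sqrt T,\qquad\tau/T=T^{-1/\gamma_p}.$$
Also, $\chi:\mathbb R\to[0,1]$ is a smooth function equal to one on $(-\infty,1]$ and zero on $[4,\infty)$.

### B.1 The chain

Put
$$n=2p+2,\qquad\eta=\frac1{3p+1},\qquad W(y)=\int_0^yx(1-x)^{2p}\,dx.$$
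Then $W\ge0$ and $yW'(y)\ge0$. Moreover, $W'(y)\le1/(4p+2)$ for $y\le1$. Choose $\nu>0$ with
$$(3p+1)\nu<\eta-\frac1{4p+2},\tag{B.1}$$
and set $\iota=\nu/(4\cdot10^p)$.

For unit vectors $u_1,\dots,u_T\in\mathbb R^M$ and $z=(z_1,\dots,z_T)\in(\mathbb R^M)^T$, write $y_t=\langle u_t,z_t\rangle$, with $y_0=1$ and $y_{T+1}=0$. Define
$$G_u(z)=\sum_{t=1}^T\Big[\sum_{i=1}^MW(z_{t,i})+\frac\iota n\|z_t\|^n-\eta\,y_{t-1}^py_t\Big].$$

**Lemma B.1 (Gradient bound).** There is $\vartheta=\vartheta(p)\in(0,1)$ with the following property. If each $u_t$ is within $\vartheta$ of a coordinate vector $e_{i_t}$, and $y_T=0$, then $\|\nabla G_u(z)\|>\iota/2$.

*Proof.* Suppose that $\|\nabla G_u(z)\|\le\iota/2$. Block $t$ of the gradient is
$$\big(W'(z_{t,i})\big)_i+\iota\|z_t\|^{2p}z_t-h_t(y)u_t,\qquad h_t(y)=\eta\big(y_{t-1}^p+p\,y_t^{p-1}y_{t+1}\big).\tag{B.2}$$

*Reduction to coordinates.* Let $a=\max_t\|z_t\|$, and note that $\eta(p+1)\le1/2$. If $a\ge1$, pairing (B.2) with $z_t/a$ at a maximizing $t$ gives $\iota a^{2p+1}\le a^p$. Hence $a\le1/\iota$.

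Put $x_t=z_{t,i_t}$, with $x_0=1$ and $x_{T+1}=0$. Then $|x_t-y_t|\le\vartheta/\iota$. For small $\vartheta$, we therefore have $|x_T|<1$ and
$$\|h_t(y)u_t-h_t(x)e_{i_t}\|\le\iota/2.$$
After this replacement, (B.2) has norm at most $\iota$. Pairing it with $z_t-x_te_{i_t}$ shows that $\|z_t-x_te_{i_t}\|\le1$. Its coordinate $i_t$ gives
$$\big|W'(x_t)+\iota\|z_t\|^{2p}x_t-h_t(x)\big|\le\iota.$$

*Upper bound on the coordinates.* The first two terms in the last display have the same sign. If $b=\max_t|x_t|>3$, it would follow that
$$b^{p+1}\le b(b-1)^{2p}\le b^p/2+\iota,$$
which is false. So $|x_t|\le3$ and $\|z_t\|^2\le10$, and consequently
$$|W'(x_t)-h_t(x)|\le\nu\qquad(1\le t\le T).\tag{B.3}$$

*Lower bound on the coordinates.* Now let $b=\max\{0,-\min_tx_t\}$, and suppose that $x_t=-b<0$. For odd $p$ we have $h_t(x)\ge-\eta(p+1)b^p$. For even $p$ we have $h_t(x)\ge-3p\eta b^{p-1}$. In both cases,
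$$h_t(x)\ge-3p\eta\,b(1+b)^{2p}.$$
Since $W'(-b)=-b(1+b)^{2p}$ and $1-3p\eta=\eta$, (B.3) yields $b\le\nu/\eta\le1$.

*Contradiction.* Take the first $t$ with $x_t<1$. Then $x_{t-1}\ge1$, $|x_t|\le1$, and $x_t^{p-1}x_{t+1}\ge-3b$. Hence $h_t(x)\ge\eta-3p\nu$, while $W'(x_t)\le1/(4p+2)$. This contradicts (B.1) and (B.3). ∎

### B.2 The feature map

Substitute $z=\tau\theta$, and put $S(\theta)=\sum_t\|\theta_t\|^n$. Let $U(\theta)$ be $1/T$ times the terms of $G_u(\tau\theta)$ that do not involve $u$. Define
$$\Pi(\theta)=\big(\tau^{-p}\theta_1,\ \theta_1^{\otimes p}\otimes\theta_2,\ \dots,\ \theta_{T-1}^{\otimes p}\otimes\theta_T\big),$$
$$\bar u=T^{-1/2}\big(u_1,\ u_1^{\otimes p}\otimes u_2,\ \dots,\ u_{T-1}^{\otimes p}\otimes u_T\big).$$
Then $\|\bar u\|=1$ and
$$G_u(\tau\theta)/T=U(\theta)-\eta\langle\bar u,\Pi(\theta)\rangle.$$
The bound $0\le W(y)\le C(y^2+y^n)$ and Young's inequality give
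$$\iota S/n\le U\le C(1+S),\qquad\|\Pi\|^2\le1+S.\tag{B.4}$$

Choose $S_0=S_0(p)$ so that $\iota S/n-\sqrt{1+S}\ge1$ whenever $S\ge S_0$. With $\chi_0=\chi(S/S_0)$, set
$$Y=a_0\big(\chi_0U+1-\chi_0,\ \chi_0\Pi\big),\qquad v=\frac{(1,-\eta\bar u)}{\sqrt{1+\eta^2}}.$$
By (B.4), a small constant $a_0>0$ ensures $\|Y\|\le1/2$.

To bound the derivatives, note that $S^{1/n}$ is a norm dominated by the Euclidean norm. If $S(\theta)\le4S_0$, then $S$, $U$ and $\Pi$ are bounded by a constant on the segment $\theta+th$, $|t|\le1$. They are polynomials of degree at most $n$ in $t$, so all their derivatives at $t=0$ are bounded by constants as well. Outside this set $Y$ is constant. This proves (6.1) for every $r$.

Put $a_1=a_0/\sqrt{1+\eta^2}$. We have $g_v(0)=0$, and $g_v\ge a_1$ on $\{S\ge S_0\}$. On $\{S<S_0\}$, we have $g_v(\theta)=a_1G_u(\tau\theta)/T$. Under the hypotheses of Lemma B.1, condition (6.2) therefore fails for $c\le a_1\iota/2$.

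### B.3 The resisting oracle

Take $M=\lceil4T/\vartheta^2\rceil$. By padding, assume that the method queries $\theta^1,\dots,\theta^{T-1}$ and outputs $\theta^T$.

When $\theta^j$ is announced, let $P$ be the orthogonal projection onto the span of the $j$th blocks of $\theta^1,\dots,\theta^j$. Since $\operatorname{tr}P\le T$, some coordinate vector satisfies $\|Pe_i\|\le\vartheta/2$. Let $u_j$ be the normalization of $e_i-Pe_i$. It is within $\vartheta$ of $e_i$ and is orthogonal to those blocks.

With these choices, $y_t=0$ at $\theta^j$ for all $t\ge j$. Each term $y_{t-1}^py_t$ with $t>j$ then has zero order-$p$ jet at $\theta^j$. The answer to query $j$ thus depends only on $u_1,\dots,u_j$, so all answers agree with the final choice of $u$. The output has $y_T=0$ and fails (6.2). The dimension is $TM=O(T^2)$. ∎

## Appendix C. Proof of Proposition 6.5

### C.1 The chain

Fix a window length $\ell$, to be chosen in Section C.3. Consider the layered graph whose level $t\in\{0,\dots,T\}$ consists of the binary words of length $\min\{t,\ell\}$. An edge appends one bit and keeps at most the last $\ell$ bits. A string $b\in\{0,1\}^T$ defines a path $a_0,\dots,a_T$. Each node $a$ at a level $t\ge1$ has a coordinate $z_{t,a}$, and $z_t$ denotes the block of coordinates at level $t$.

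Let $\psi$ be smooth and nondecreasing, equal to zero on $(-\infty,1/2]$ and to one on $[1,\infty)$. Let $\varphi(y)=4\arctan y+2\pi$. Then $0<\varphi<4\pi$ and $\varphi'>0$, with $\varphi'\ge2$ on $[-1,1]$. For an edge $e$ from $a$ at level $t-1$ to $a'$ at level $t$, put
$$\pi_e(z)=\chi\big(\|z_{t-1}\|^2/K^2\big)\,\psi(z_{t-1,a})\,\varphi(z_{t,a'}),$$
omitting the first two factors when $t=1$.

Each block of the gradient of $\sum_{e\in b}\pi_e$ has norm at most an absolute constant $C_0$, uniformly in $K\ge1$. Fix an integer $K\ge C_0+1$.

Let $\zeta$ be smooth and nondecreasing, with $\zeta(y)=y$ for $y\le15$ and $\zeta$ constant for $y\ge16$. Define
$$U(z)=T\,\zeta\big(\|z\|^2/(2T)\big),\qquad G_b=U-\sum_{e\in b}\pi_e.$$

Say that $z$ *activates* node $a$ at level $t\ge1$ if $\|z_t\|\le2K$ and $z_{t,a}\ge1/2$. The root is always active. At most $A=16K^2$ nodes are active at each level. If the tail of $e$ is inactive, then $\pi_e$ vanishes near $z$.

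**Lemma C.1 (Gradient bound).** If $G_b(z)<2T$ and $a_T$ is inactive, then $\|\nabla G_b(z)\|\ge1$.

*Proof.* Since $15-4\pi>2$, we have $\|z\|^2<30T$, and so $\nabla U=z$. If some $\|z_t\|\ge K$, that block of the gradient has norm at least $K-C_0\ge1$.

Otherwise all cutoffs equal one near $z$. Put $y_t=z_{t,a_t}$, so that $y_T<1/2$. At the first $t$ with $y_t<1$,
$$\frac{\partial G_b}{\partial y_t}\le y_t-\varphi'(y_t)\le-1.\qquad∎$$

### C.2 The feature map

Let $X=(U/\sqrt T,(\pi_e)_e)$, where $e$ ranges over all edges. At most $2A$ edge features per level are locally nonzero, so $\|X\|\le C\sqrt T$.

For $1\le j\le p+1$, we have $|\partial_h^jU|\le CT^{1-j/2}$. For an edge entering level $t$, we have $|\partial_h^j\pi_e|\le C(\|h_{t-1}\|+\|h_t\|)^j$, with $h_0=0$. Summing squares gives $\|\partial_h^jX\|\le C$.

For a small constant $\kappa>0$, set
$$Y(\theta)=\frac{\kappa X(\tau\theta)}{\sqrt T},\qquad v_b=\frac{(\sqrt T,-\mathbf 1_b)}{\sqrt{2T}},$$
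where $\mathbf 1_b$ indicates the edges of the path. Since $\tau^{p+1}=\sqrt T$, (6.1) holds with $r=p$. Also $\|v_b\|=1$ and
$$g_{v_b}(\theta)=\frac{\kappa\,G_b(\tau\theta)}{\sqrt2\,T}.$$
Because $G_b(0)\le0$, Lemma C.1 shows that for $c<\kappa/\sqrt2$, condition (6.2) forces $\tau\theta$ to activate $a_T$.

### C.3 Counting the discoverable paths

Choose $b$ uniformly, and fix the method's random seed. Regard its output as a final query, so that after padding there are $n=\lfloor cT\rfloor+1\le T$ queries.

Let $D_j$ be the deepest level at which one of the first $j$ queries activates the node of the path, with $D_0=0$. Edges entering levels beyond $D_j+1$ vanish near all these queries. The first $j$ answers therefore depend only on $b_1,\dots,b_{D_j+1}$. Success requires $D_n=T$.

*Long jumps.* Suppose that $D_j=t>D_{j-1}+\ell$. The first $j-1$ answers then agree with those for the function that contains only the first $t-\ell$ edges of the path. So the method also activates $a_t$ when run on this truncated function. (Extend the method arbitrarily to histories that cannot otherwise occur.)

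The truncated run is independent of the uniform word $a_t=(b_{t-\ell+1},\dots,b_t)$, and it activates at most $nA$ nodes at level $t$. A union bound over $t$ shows that a long jump has probability at most $TnA2^{-\ell}$. Taking $\ell=\lceil\log_2(8AT^2)\rceil$ makes this at most $1/8$, and gives $d\le T2^\ell=O(T^3)$.

*Short jumps.* Encode a successful string without long jumps by recording $b_1$ and the sequence $(D_j)$. Whenever $D_j>D_{j-1}$, also record which of the at most $A$ active nodes at level $D_j$ lies on the path, and record the bit $b_{D_j+1}$ if it exists.

This record determines $b$. Indeed, the bits through position $D_{j-1}+1$ determine query $j$. The recorded node supplies all bits through position $D_j$, because $D_j-D_{j-1}\le\ell$. The recorded bit completes the induction.

The number of such strings is therefore at most
$$2\binom{T+n}{n}(2A)^n\le2\Big(\frac{2Ae(T+n)}n\Big)^n\le2^{T/2},$$
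when $c$ is small and $T$ is large. The success probability is at most $1/8+2^{-T/2}\le1/4$. Averaging over the seed completes the proof. ∎
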